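\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\by}{\mathbf y}
\newcommand{\ba}{\mathbf a}

\begin{document}
\title{A short proof of the density profile of the harmonically confined Riesz gas on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ classical particles on a line, held in a harmonic trap and repelling through a
Riesz potential of fixed exponent $k>-2$. Agarwal \emph{et al.} obtained the large $N$ density
profile of this gas from a coarse grained field theory. We give an elementary, self-contained proof
of their result, in the sense of weak convergence, for all $k>-2$, including the marginal value $k=1$.
It covers ground states and all inverse temperatures $\beta\gg L_N^{-2}$, where $L_N$ is the length
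scale of the gas. For $k\ge-1$ no continuum energy is needed: the forces almost balance when the
particles sit at the quantiles of the profile, and convexity keeps the gas close to that configuration.
For $-2<k<-1$ a short energy comparison takes the place of this step.
\end{abstract}
\maketitle

\textit{Introduction:} The harmonically confined Riesz gas consists of $N$ points
$x_1,\dots,x_N\in\mathbb R$ with energy
\begin{equation}\label{E}
E=\frac12\sum_{i=1}^N x_i^2+g\sum_{i<j}v(|x_i-x_j|),\qquad
v(r)=\begin{cases} r^{-k}/k, & k\neq0,\\ -\ln r, & k=0,\end{cases}
\end{equation}
where $g>0$ and $k>-2$. The coupling $J$ of Ref.~\onlinecite{ADK} is given by $g=J|k|$, and the
log-gas there has $g=1$. We write $\langle\cdots\rangle$ for the average under the probability density
proportional to $e^{-\beta E}$. The problem is to find, for large $N$, the average density
$\langle\rho_N(x)\rangle=N^{-1}\sum_i\langle\delta(x-x_i)\rangle$ and the density of a ground state.

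Three exponents are classical. At $k=-1$, the one-component plasma, the density is flat. At $k=0$,
Dyson's log-gas, it is a semicircle, and the semicircle returns at $k=2$, the Calogero--Moser model.
Agarwal, Dhar, Kulkarni, Kundu, Majumdar, Mukamel and Schehr~\cite{ADK} found the profile for every
$k>-2$. They replaced $E$ by a functional of the density, nonlocal for $k<1$ and local for $k\ge1$,
and solved the saddle point equation, using Sonin's inversion formula in the nonlocal case.

Their derivation is not a mathematical proof, and the rigorous results use different tools in
different ranges. For $-2<k<1$, Frank~\cite{Frank} solved the continuum minimization problem by means
of Bessel integrals and analytic continuation. The passage from particles to that problem is usually
made through a large deviation principle~\cite{BG,CGZ}. For $k\ge1$, Hardin, Saff and
Vlasiuk~\cite{HSV} treated ground states, starting from the poppy-seed bagel theorem. For $k>1$,
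Hardin, Lebl\'e, Saff and Serfaty~\cite{HLSS} proved a large deviation principle for the microscopic
point process, at the temperature where energy and entropy are comparable. Several of these works
cover higher dimensions and general traps, which we do not consider.

In this Letter we prove the result of Ref.~\onlinecite{ADK} directly, using none of these theorems.
To state it, put $p=k+1$ and
\begin{equation}\label{gammaL}
\gamma=\begin{cases}p/2, & k\le1,\\ 1/k, & k\ge1,\end{cases}\qquad\qquad
L_N=\begin{cases}N^{1/(k+2)}, & k<1,\\ (N\ln N)^{1/3}, & k=1,\\ N^{k/(k+2)}, & k>1.\end{cases}
\end{equation}
Let $B_k=B(\gamma+1,\gamma+1)$, with $B$ the Beta function, and define $\ell_k>0$ by
\begin{equation}\label{ell}
\ell_k^{\,k+2}=\frac{g\,\pi p}{B_k\sin(\pi p/2)}\quad(k<1),\qquad
\ell_1^{\,3}=24\,g,\qquad
\ell_k^{\,k+2}=\frac{2g\,p\,\zeta(k)}{k\,B_k^{\,k}}\quad(k>1).
\end{equation}
At $p=0$ the ratio $\pi p/\sin(\pi p/2)$ is read as $2$. Finally, let
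\begin{equation}\label{F}
F_k(z)=\frac1{B_k}\Big(\frac14-z^2\Big)^{\gamma},\qquad |z|<\frac12 .
\end{equation}

\begin{theorem}
Fix $k>-2$ and $g>0$, and let $\beta=\beta_N$ satisfy $\beta L_N^2\to\infty$. Then for every bounded
continuous $f$,
\begin{equation}\label{main}
\left\langle\,\left|\frac1N\sum_{i=1}^N f\Big(\frac{x_i}{\ell_kL_N}\Big)
-\int_{-1/2}^{1/2}f(z)F_k(z)\,dz\right|\,\right\rangle\longrightarrow0\qquad(N\to\infty).
\end{equation}
In particular $\ell_kL_N\langle\rho_N(\ell_kL_Nz)\rangle$ converges weakly to $F_k(z)$.
Equation~\eqref{main} also holds, without the average, for any sequence of minimizers of $E$.
\end{theorem}

The temperature condition is the one in Ref.~\onlinecite{ADK}, with the logarithm included at $k=1$,
and it allows every fixed $\beta>0$. It also allows $\beta$ to grow so fast that the average density
breaks up into narrow peaks, which is why the convergence is stated in the weak sense.

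For $k\ge-1$ we test the force balance at one explicit configuration, the quantiles of the profile.
Convexity of $E$ in the ordered positions then locates both the ground state and the thermal gas.
This convexity is well known, as a discrete form of displacement convexity~\cite{McCann}. It has been
used for the dynamics of the gas~\cite{BO,GLM}, recently also in the hypersingular range~\cite{MS}.
Kimura and van Meurs~\cite{KvM} combine it with quantile configurations in energy estimates for
$0\le k<1$. What shortens the proof here is Lemma~\ref{lem:pair}, a single bound on forces that holds
up to the edges and on both sides of $k=1$. With it, the passage to the continuum is an application of
dominated convergence.

\medskip
\textit{Reduction to a force balance:} We rescale so that the support becomes $[-1,1]$. Put
$R_N=\ell_kL_N/2$ and $x_i=R_Ny_i$. The profile becomes the probability density
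\[
\rho(y)=c\,(1-y^2)^\gamma\quad(|y|<1),\qquad 1/c=2^{2\gamma+1}B_k .
\]
Equations \eqref{gammaL} and \eqref{ell} say that $R_N^{k+2}=gAS_N$, where
\begin{equation}\label{AS}
A=\begin{cases}c\,\pi p/\sin(\pi p/2), & k<1,\\ 2p\,c^k/k, & k\ge1,\end{cases}\qquad\qquad
S_N=\begin{cases}N, & k<1,\\ N\ln N, & k=1,\\ \zeta(k)N^k, & k>1.\end{cases}
\end{equation}
Hence $\beta E=bH$ up to an additive constant, with
\begin{equation}\label{H}
H(\by)=\frac12|\by|^2+\frac1{AS_N}\sum_{i<j}v(|y_i-y_j|),\qquad b=\beta R_N^2\to\infty .
\end{equation}
We must show that $\int f\,d\mu_\by\to\int f\rho$ in mean, and for minimizers, where
$\mu_\by=N^{-1}\sum_i\delta_{y_i}$. Since $\mu_\by$ and $\rho$ both have mass one, a cutoff and uniform
approximation reduce this to $f\in C_c^\infty(\mathbb R)$. Constants $C$ below do not depend on $N$.

Define the quantile function $Q:[0,1]\to[-1,1]$ by $\int_{-1}^{Q(s)}\rho=s$. It is continuous, and it
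is smooth on $(0,1)$ with $Q'=1/\rho(Q)$. Our reference configuration is
\begin{equation}\label{a}
\ba=(a_1,\dots,a_N),\qquad a_i=Q(s_i),\qquad s_i=(i-\tfrac12)/N .
\end{equation}
It lies in the convex set $\Omega=\{y_1<\dots<y_N\}$. Let $G=|\nabla H(\ba)|$.

\begin{lemma}\label{lem:convex}
Let $k\ge-1$, and label the particles in increasing order. Then
\begin{equation}\label{stab}
\big\langle|\by-\ba|^2\big\rangle\le G^2+2N/b ,
\end{equation}
and every minimizer of $H$ satisfies $|\by-\ba|\le2G$.
\end{lemma}

\begin{proof}
By symmetry, the ordered positions have density proportional to $e^{-bH}$ on $\Omega$. For a unit
vector $\omega$, let $\phi(r)=H(\ba+r\omega)$ for $0\le r<T$, where $T\le\infty$ is the point at which
the ray leaves $\Omega$. Since $v''(r)=p\,r^{-k-2}\ge0$, we have $\phi''\ge1$, and so $\phi'(r)\ge r-G$.
Integrating gives $H(\by)-H(\ba)\ge\frac12|\by-\ba|^2-G|\by-\ba|$ on $\Omega$, and by continuity on its
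closure. This proves the claim about minimizers.

We also have $r^2-G^2\le2r(r-G)\le 2r\phi'(r)$. For $t<T$, integrate by parts and discard the boundary
term, which is negative:
\[
\int_0^t(r^2-G^2)\,r^{N-1}e^{-b\phi}\,dr\le2\int_0^t r^N\phi'\,e^{-b\phi}\,dr
\le\frac{2N}{b}\int_0^t r^{N-1}e^{-b\phi}\,dr .
\]
Letting $t\uparrow T$ and integrating over $\omega$ gives \eqref{stab}.
\end{proof}

Now $|\int f\,d\mu_\by-\int f\,d\mu_\ba|\le\|f'\|_\infty\,|\by-\ba|/\sqrt N$, and $\int f\,d\mu_\ba$ is
a Riemann sum for $\int_0^1f(Q(s))\,ds=\int f\rho$. For $k\ge-1$ the theorem therefore follows from
$G^2=o(N)$.

To compute $G$, pair the $n$th neighbor on the left of a particle with the $n$th neighbor on its right.
For $0<s<1$ and $h>0$ put
\[
D(s,h)=[Q(s)-Q(s-h)]^{-p}-[Q(s+h)-Q(s)]^{-p},
\]
where a term is omitted if its argument $s\mp h$ lies outside $(0,1)$. Then
\begin{equation}\label{Phi}
\partial_iH(\ba)=a_i-\frac{\Phi_i}{A},\qquad \Phi_i=\frac1{S_N}\sum_{n=1}^ND(s_i,n/N).
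\end{equation}
Since $G^2/N=\int_0^1[\partial_{\lceil Ns\rceil}H(\ba)]^2ds$, bounded convergence reduces the theorem
for $k\ge-1$ to the following force balance:
\begin{equation}\label{goal}
\max_i|\Phi_i|\le C,\qquad\text{and}\qquad \Phi_{\lceil Ns\rceil}\to A\,Q(s)\quad\text{for each }s\in(0,1).
\end{equation}

\begin{lemma}\label{lem:pair}
Let $k\ge-1$. Uniformly in $s\in(0,1)$ and $h>0$,
\[
|D(s,h)|\le C\,h^{-2p/(p+2)}\quad(k<1),\qquad\qquad |D(s,h)|\le C\,h^{-k}\quad(k\ge1).
\]
\end{lemma}

\begin{proof}
For $p=0$ we have $|D|\le1$, so let $p>0$. On $(0,1)$ put $W=(1-Q^2)^{\gamma+1}$ and $P=(Q')^{-p}$.
From $Q'=1/\rho(Q)$ we get
\begin{equation}\label{W}
W'=-\frac{2(\gamma+1)}{c}\,Q,\qquad P=c^pW^\theta,\qquad\theta=\frac{p\gamma}{\gamma+1}.
\end{equation}
Extend $W$ and $P$ by zero outside $(0,1)$. Then $W$ is Lipschitz on $\mathbb R$. The exponent $\theta$
equals $p^2/(p+2)<1$ for $k<1$, and equals $1$ for $k\ge1$. So $P$ is H\"older continuous on $\mathbb R$
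with exponent $\theta$. By the mean value theorem for $Q$,
\[
D(s,h)=h^{-p}\,[P(\xi_-)-P(\xi_+)]\qquad\text{for some }\xi_\pm\text{ with }|\xi_\pm-s|\le h .
\]
This remains true when a term is omitted: take $\xi_\pm=s\pm h$, where $P$ vanishes. Hence
$|D|\le Ch^{\theta-p}$, which is the claim.
\end{proof}

\medskip
\textit{Regime 1: $-2<k<1$:} Here $-1<p<2$ and $\gamma=p/2$. We need the force exerted by $\rho$ inside
its support. The formula is classical: closely related identities go back to P\'olya and
Szeg\H{o}~\cite{PS}, and it underlies Refs.~\onlinecite{CH,ADK,Frank}. We derive it by pairing the roots
of a quadratic, a device familiar from Boole's transformation of integrals.

\begin{lemma}\label{lem:force}
For $-2<k<1$ and $|y|<1$,
\begin{equation}\label{force}
PV\!\int_{-1}^1\frac{\sgn(y-u)}{|y-u|^p}\,\rho(u)\,du=A\,y .
\end{equation}
\end{lemma}

\begin{proof}
First note that the principal value is unaffected by a smooth increasing change of variable with
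nonzero derivative. Indeed, such a change leaves the excised interval, of length of order $\varepsilon$,
symmetric up to $O(\varepsilon^2)$. The resulting error is $O(\varepsilon^{2-p})$, which tends to zero.

Put $t=(u-y)/\sqrt{1-u^2}$, so that the integrand is $-c\,\sgn(t)\,|t|^{-p}$. Since
$dt/du=(1-yu)(1-u^2)^{-3/2}>0$, this substitution maps $(-1,1)$ onto $\mathbb R$ with a smooth inverse
$u(t)$. For $t>0$, the numbers $u(t)$ and $u(-t)$ are the two roots of
$(1+t^2)u^2-2yu+y^2-t^2=0$. Therefore
\[
u(t)+u(-t)=\frac{2y}{1+t^2}.
\]
Differentiating this relation, we find that the left side of \eqref{force} equals
\[
c\int_0^\infty t^{-p}\,[u'(-t)-u'(t)]\,dt=4cy\int_0^\infty\frac{t^{1-p}\,dt}{(1+t^2)^2}
=2cy\,B\Big(1-\frac p2,1+\frac p2\Big)=\frac{c\,\pi p}{\sin(\pi p/2)}\,y .\qedhere
\]
\end{proof}

\emph{The range $-1\le k<1$.} Since $S_N=N$, Eq.~\eqref{Phi} reads
$\Phi_i=\int_0^1D(s_i,\lceil Nh\rceil/N)\,dh$. By Lemma~\ref{lem:pair} the integrand is bounded by
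$Ch^{-2p/(p+2)}$, which is integrable because $p<2$. So the $\Phi_i$ are bounded. For
$i=\lceil Ns\rceil$ the integrand tends to $D(s,h)$ whenever $h\ne s,1-s$. Dominated convergence gives
\[
\Phi_{\lceil Ns\rceil}\to\int_0^1D(s,h)\,dh
=PV\!\int_0^1\frac{\sgn(s-\sigma)}{|Q(s)-Q(\sigma)|^p}\,d\sigma=A\,Q(s),
\]
where the last step is Lemma~\ref{lem:force} with $u=Q(\sigma)$. This proves \eqref{goal}, and hence
the theorem in this range.

\emph{The range $-2<k<-1$.} Now $v$ is concave, and Lemma~\ref{lem:convex} is not available. However,
$v$ is continuous at the origin, so the standard energy argument of potential theory (compare Lemma~6 of
Ref.~\onlinecite{Frank}) applies directly to the particles. With $q=-k\in(1,2)$ we have exactly
$H(\by)=NI(\mu_\by)$, where
\[
I(\mu)=\frac12\int y^2\,d\mu(y)-\frac1{2qA}\iint|y-u|^q\,d\mu(y)\,d\mu(u).
\]
Consider the potential
\[
U(y)=\frac{y^2}2-\frac1{qA}\int|y-u|^q\rho(u)\,du .
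\]
By Lemma~\ref{lem:force}, $U$ is constant on $[-1,1]$. By Fubini's theorem, $U'$ is locally absolutely
continuous and $U''=1-K$ almost everywhere, where
\[
K(y)=\frac{q-1}{A}\int|y-u|^{q-2}\rho(u)\,du .
\]
Thus $K=1$ almost everywhere on $(-1,1)$, and Fatou's lemma gives $K(\pm1)\le1$. Since $q<2$, the
function $K$ decreases with $|y|$ for $|y|\ge1$. Hence $U$ is convex, and $U\ge U(0)$ on $\mathbb R$.
Also $U(y)-U(0)\ge y^2/4-C$, again because $q<2$.

Let $\Delta(\by)=I(\mu_\by)-I(\rho)$ and $\nu=\mu_\by-\rho$, a signed measure of total mass zero. Expand
$I$ about $\rho$, and use the scaling identity $|r|^q=C_q\int(1-\cos\xi r)|\xi|^{-1-q}d\xi$, in which
$C_q>0$. This gives
\begin{equation}\label{Delta}
\Delta(\by)=\frac1N\sum_{i=1}^N[U(y_i)-U(0)]+\frac{C_q}{2qA}\int\frac{|\hat\nu(\xi)|^2}{|\xi|^{1+q}}\,d\xi .
\end{equation}
Both terms are nonnegative. The first gives $N\Delta\ge|\by|^2/4-CN$, and so
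$\int e^{-N\Delta}d\by\le C^N$. The second, with Fourier inversion and the Cauchy--Schwarz inequality,
gives $|\int f\,d\nu|^2\le C_f\,\Delta$ for $f\in C_c^\infty(\mathbb R)$. As $\int f\,d\nu$ is bounded,
it suffices to show that $\Delta\to0$, for minimizers and in probability.

Fix $\varepsilon>0$. We have $\Delta(\ba)\to0$, because $I(\mu_\ba)$ consists of Riemann sums of
continuous functions. This settles the case of minimizers. By uniform continuity of $y^2$ and $|y-u|^q$
on bounded sets, there is $\delta>0$ such that $\Delta\le\varepsilon$ on the cube $\ba+[0,\delta]^N$ for
all large $N$. The Gibbs density on $\mathbb R^N$ is proportional to $e^{-bN\Delta}$. For large $N$ we
have $b\ge1$, and therefore
\[
\mathrm{Prob}(\Delta>2\varepsilon)\le
\frac{e^{-2\varepsilon(b-1)N}\int e^{-N\Delta}\,d\by}{\delta^N\,e^{-\varepsilon bN}}
\le\Big(\frac C\delta\,e^{-\varepsilon(b-2)}\Big)^N\longrightarrow0 .
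\]
This completes the proof in Regime~1.

\medskip
\textit{Regime 2: $k\ge1$:} Now $\gamma=1/k$ and $\theta=1$, so \eqref{W} and \eqref{AS} give $P'=-AQ$ on
$(0,1)$. Taylor's formula yields
\[
|Q(s\pm h)-Q(s)|^{-p}=h^{-p}\Big[P(s)\pm\frac h2P'(s)+O(h^2)\Big]\qquad(h\to0),
\]
uniformly for $s$ in compact subsets of $(0,1)$. Subtracting the two expansions, we obtain
\begin{equation}\label{local}
h^kD(s,h)=A\,Q(s)+O(h)
\end{equation}
with the same uniformity. Write \eqref{Phi} as a weighted average,
\[
\Phi_i=\sum_{n=1}^Nw_n\,(n/N)^kD(s_i,n/N),\qquad w_n=\frac{(N/n)^k}{S_N}.
\]
The weights sum to $1+o(1)$ by the definition of $S_N$. This is where $\zeta(k)$ comes from for $k>1$,
and $\ln N$ in the marginal case $k=1$. By Lemma~\ref{lem:pair} the quantities being averaged are
bounded, so the $\Phi_i$ are bounded.

Fix $s\in(0,1)$ and a small $\delta>0$, and let $i=\lceil Ns\rceil$. The terms with $n>\delta N$ have
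total weight at most $\delta^{-k}N/S_N$, which tends to zero. By \eqref{local}, each of the other
averaged quantities equals $AQ(s_i)+O(\delta)$. Letting $N\to\infty$ and then $\delta\to0$ gives
$\Phi_{\lceil Ns\rceil}\to AQ(s)$. This proves \eqref{goal} for all $k\ge1$, and completes the proof of
the theorem.\hfill$\square$

\medskip
\textit{Conclusions:} We have proved weak convergence to the profile of Agarwal \emph{et al.}, with its
exponents and support length, for every $k>-2$, both for ground states and for $\beta L_N^2\to\infty$.
For $k\ge-1$ the temperature enters only through the term $2N/b$ in \eqref{stab}. The transition at
$k=1$ appears as the point where the bound of Lemma~\ref{lem:pair} stops being integrable in $h$, so that
the force on a particle comes from a vanishing fraction of the others. The argument uses the ordering of
the line and does not extend as it stands to higher dimensions. It controls the particles only on
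average over their labels, and so leaves aside the fluctuations of the rightmost particle.

\end{document}
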